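\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Backtracking New Q-Newton's method beyond Morse functions]{Backtracking New Q-Newton's method beyond Morse functions: avoidance of degenerate strict saddle points and quadratic convergence to non-isolated minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, \L ojasiewicz inequality, Morse--Bott functions, Newton's method, Rate of convergence, Saddle points}

\begin{document}

\begin{abstract}
Truong's theorem on Backtracking New Q-Newton's method says that, for a Morse function and a random initial point, the iterates either go to infinity or converge quadratically to a local minimum. The proof needs an invertible Hessian, since near a degenerate critical point the iteration map need not even be continuous. We extend the theorem to degenerate and non-isolated critical points.

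{\bf Theorem.} Let $f:\R^m\to\R$ have a locally Lipschitz Hessian. Run the method with regularisation $\n{\nabla f}^{\tau}$, Armijo constant below $1/2$, generic hyperparameters and a random initial point, and suppose that the iterates do not go to infinity.

i) If $f$ is {\bf Morse--Bott} and $\tau=1$, they converge {\bf quadratically} to a {\bf local minimum}.

ii) If every critical point satisfies a \L ojasiewicz inequality with an exponent $\theta$ such that $\theta(1+\tau)<1$, they converge to a critical point with {\bf positive semidefinite Hessian}.

Part ii) applies to every polynomial, with a $\tau$ depending only on the degree and the dimension. We also give a variant of the method which, for every real analytic function, has the conclusion of ii) and converges quadratically whenever the limit is Morse--Bott.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $f:\R^m\to\R$ is a $C^2$ function whose Hessian is locally Lipschitz, for example a $C^3$ function. A sequence $x_n\to x_\infty$ has {\bf rate at least} $q$ if $\n{x_{n+1}-x_\infty}=O(\n{x_n-x_\infty}^q)$; the case $q=2$ is quadratic convergence. A {\bf strict saddle point} is a critical point where the Hessian has a negative eigenvalue. It may be degenerate, and it need not be isolated.

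Newton's method is quadratically convergent near non-degenerate critical points, but it is attracted to saddle points as well as to minima, and from a distant initial point it may not converge. New Q-Newton's method \cite{TT} addresses the first problem by shifting the Hessian and reflecting its negative eigenvalues. Truong \cite{T21,T22} addressed the second by adding Armijo's line search. The resulting method, called New Q-Newton's method Backtracking in \cite{T21} and Backtracking New Q-Newton's method (BNQN) later, is Algorithm \ref{alg}. For a symmetric matrix $A$, we write $|A|=(A^2)^{1/2}$, and $minsp(A)$ for the least eigenvalue of $|A|$.

\medskip
\begin{algorithm}[H]
Given: distinct $\delta_0,\dots,\delta_m\in\R$, $\tau>0$, $c\in(0,\frac12)$, $\beta\in(0,1)$, $R\in(0,\infty]$\;
Initialization: $x_0\in\R^m$, $\kappa:=\frac12\min_{i\ne j}|\delta_i-\delta_j|$\;
\For{$n=0,1,2,\dots$}{
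\eIf{$\nabla f(x_n)=0$}{$x_{n+1}:=x_n$}{
$\epsilon:=\n{\nabla f(x_n)}^\tau$\\
$j:=$ the least index with $minsp(\nabla^2f(x_n)+\delta_j\epsilon I)\ge\kappa\epsilon$\\
$B:=|\nabla^2f(x_n)+\delta_j\epsilon I|$\\
$w:=B^{-1}\nabla f(x_n)$, \quad $\widehat w:=w/\max\{1,\n w/R\}$, \quad $\gamma:=1$\\
\While{$f(x_n-\gamma\widehat w)-f(x_n)>-c\gamma\ip{\widehat w}{\nabla f(x_n)}$}{$\gamma:=\beta\gamma$}
$x_{n+1}:=x_n-\gamma\widehat w$}}
\caption{Backtracking New Q-Newton's method}\label{alg}
\end{algorithm}
\medskip

The index $j$ exists because the $m+1$ open intervals of radius $\kappa\epsilon$ around the points $-\delta_j\epsilon$ are disjoint, so one of them contains no eigenvalue. In \cite{T21} one has $\tau>1$, and $R=1$ or, in the version called S, $R=\infty$. That paper takes $c=1/2$, while \cite{T22} takes $c=1/3$ and allows every $\tau>0$. The restriction $c<1/2$ is necessary: with $c=1/2$ the rate can be linear at a non-degenerate minimum (Section \ref{SecArmijo}).

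The main theorem of \cite{T21} states that if $f$ is Morse, and $x_0$ and the $\delta_j$ are random, then either $\n{x_n}\to\infty$ or $x_n$ converges quadratically to a local minimum. In \cite[Theorem 1.2]{T22}, convergence to a critical point is obtained under a \L ojasiewicz inequality with $\theta(1+\tau)<1$, but the avoidance result there still concerns only non-degenerate saddle points. Degenerate ones are treated in \cite{FHT} for the squared modulus of a meromorphic function of one variable. The behaviour near general degenerate critical points is posed as an open question in \cite{T21}. Such points occur whenever $f$ has a continuous symmetry that moves a critical point, and in underdetermined least squares problems.

We need some definitions. A critical point $x^*$ is {\bf Morse--Bott} if, near $x^*$, the critical set is a $C^1$ submanifold whose tangent space at $x^*$ is $\ker\nabla^2f(x^*)$. The function is Morse--Bott if all its critical points are. The {\bf \L ojasiewicz inequality} holds at $x^*$ with exponent $\theta\in[\frac12,1)$ if
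\[
|f(x)-f(x^*)|^\theta\le C\n{\nabla f(x)}\qquad\text{for all $x$ near $x^*$.}
\]
A real analytic function satisfies it at each critical point, with some exponent \cite{Loj}. Given $\tau$, we call a critical point $x^*$ {\bf admissible} if it is of one of the following types:
\begin{itemize}
\item[(a)] $x^*$ is non-degenerate;
\item[(b)] $x^*$ is Morse--Bott and $\tau<7/6$;
\item[(c)] the \L ojasiewicz inequality holds at $x^*$ with $\theta(1+\tau)<1$.
\end{itemize}

A statement holds for {\bf generic hyperparameters} if, given $f,\tau,c,\beta$, it holds whenever the $\delta_j$ avoid a certain countable set, $|\delta_j|\ne\kappa$ for all $j$, and $R$ either equals $\infty$ or avoids a countable set depending on the $\delta_j$. These conditions hold almost surely if the $\delta_j$, and then $R$ if it is finite, are drawn from densities. We do not prove that the particular value $R=1$ is always allowed.

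\begin{theorem}\label{Theorem1}
Let $\tau>0$, and let $\{x_n\}$ be constructed by BNQN.

1) Every cluster point of $\{x_n\}$ is critical. If a cluster point is admissible, the whole sequence converges to it.

2) For generic hyperparameters there is a set $\mathcal A\subset\R^m$ of Lebesgue measure $0$ such that, for $x_0\notin\mathcal A$, no admissible {\bf strict saddle point} is a cluster point of $\{x_n\}$.

3) If $x_n$ converges to a local minimum of type (a), the rate is at least $\min\{1+\tau,2\}$. For a local minimum of type (b), it is at least $\min\{1+\tau,4-2\tau\}$.

4) If $x_0$ is close enough to a local minimum of type (a) or (b), then $x_n$ converges to a nearby local minimum.
\end{theorem}

Type (a) is the setting of \cite{T21}. The main new assertion is part 2) for types (b) and (c). For type (c), nothing is assumed about the rank of the Hessian or the shape of the critical set. The condition on $\theta$ is the one under which \cite{T22} obtains convergence alone.

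Saddle avoidance is usually derived from a centre-stable manifold theorem \cite{LSJR,PP,TT,MB}. That theorem does not apply here. The index $j$ and the step size $\gamma$ can jump in every neighbourhood of a degenerate critical point, and even for fixed $j$ and $\gamma$ the derivative of the iteration map can be unbounded. We use instead the classical method of invariant cones, applied to differences of {\em gradients}, with a weight that shrinks along the orbit. For type (b) we let $j$ switch arbitrarily, and show that superlinear convergence outweighs the number of switching patterns. For type (c) we prove that $\n{x_n-x^*}=o(\n{\nabla f(x_n)}^\tau)$, which forces the switching to stop.

The next two theorems are the global consequences.

\begin{theorem}\label{Theorem2}
Let $f$ be Morse--Bott and $0<\tau<7/6$. For generic hyperparameters and almost every $x_0$, either $\n{x_n}\to\infty$, or $x_n$ converges to a {\bf local minimum} with rate at least $\min\{1+\tau,4-2\tau\}$. In particular, the rate is {\bf quadratic} for $\tau=1$. The first alternative is excluded when the sublevels of $f$ are compact.
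\end{theorem}

No other $\tau\in(0,2)$ gives the quadratic rate for all Morse--Bott functions (Section \ref{SecTau}).

\begin{theorem}\label{Theorem3}
Let $f$ be a polynomial, or a real analytic function with compact critical set. There is $\tau_0>0$ such that for $0<\tau\le\tau_0$, generic hyperparameters and almost every $x_0$, either $\n{x_n}\to\infty$, or $x_n$ converges to a critical point with {\bf positive semidefinite Hessian}. For polynomials of degree $d\ge2$ one can take $\tau_0=d^{-1}(3d-3)^{1-m}$.
\end{theorem}

Theorem \ref{Theorem3} asks for a small $\tau$, while the quadratic rate asks for $\tau=1$. A different choice of the matrix $B$ achieves both conclusions for all real analytic functions at once. That variant avoids convergence to strict saddle points with no hypothesis on the critical points at all (Theorem \ref{TheoremL}).

Related results are known for other methods. Fast local convergence of regularised Newton methods to non-isolated minima goes back to \cite{LFQY,UY}; see \cite{RB} for the role of the Morse--Bott condition. Cubic regularisation \cite{NP} reaches second order critical points from every initial point, and is quadratically convergent under an error bound \cite{YZS}. The methods of \cite{PMR}, \cite{SB} and \cite{ZLOM} leave saddle points by means of, respectively, added noise, a step along negative curvature, and a forward search along negative curvature under a detectability assumption. Our results do not supersede these. They concern a method with no such escape step, for which every critical point is a fixed point.

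Section \ref{Section2} contains the proofs and the variant. Section \ref{Section3} works out some examples, and Section \ref{Section4} lists open questions.

\section{Theoretical guarantees and Variants}\label{Section2}

\subsection{Theoretical guarantees}

Write $g=\nabla f$, $H=\nabla^2f$ and $\Omega=\{g\ne0\}$. For $x\in\Omega$ let $\epsilon(x),j(x),B(x),w(x)$ be as in Algorithm \ref{alg}, and put
\[
\nu=\ip gw,\qquad T=I-HB^{-1}.
\]
Let $\Phi$ be the iteration map, which is Borel. A subscript $n$ denotes the value at $x_n$, and ``null'' means of Lebesgue measure $0$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $f$, the hyperparameters, and the critical point or bounded region considered.

The matrices $B$ and $H$ commute, and $\|B-|H|\|\lesssim\epsilon$. With the choice of $j$, this gives
\begin{equation}\label{basic}
B\succeq\kappa\epsilon I,\qquad \n{HB^{-1}}\lesssim1,\qquad \nu=\ip{Bw}{w}\ge\kappa\epsilon\n w^2,\qquad \nu\gtrsim\n g^2 .
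\end{equation}
For $\n w\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
f(x-w)-f(x)&=-\nu+\tfrac12\ip{Hw}{w}+O(\n w^3),\\
g(x-w)&=Tg+O(\n w^2).
\end{aligned}
\end{equation}
Since $c<1/2$, the {\em full step} $\Phi(x)=x-w(x)$ is eventually taken along any bounded family of points on which
\begin{equation}\label{full}
w\to0,\qquad \ip{Hw}{w}\le(1+o(1))\nu,\qquad \n w^3=o(\nu).
\end{equation}

If $\varphi:\R\to\R$ is $L$-Lipschitz and $X,Y$ are symmetric, then
\begin{equation}\label{matrix}
\n{\varphi(X)-\varphi(Y)}\le\sqrt m\,L\n{X-Y}.
\end{equation}
This standard bound follows from $\n{\varphi(X)-\varphi(Y)}_F^2=\sum_{i,k}(\varphi(\lambda_i)-\varphi(\mu_k))^2\ip{u_i}{v_k}^2$, where $(\lambda_i,u_i)$ and $(\mu_k,v_k)$ are orthonormal eigenpairs of $X$ and $Y$.

Near a given critical point $x^*$, let $P_-(x),P_0(x),P_+(x)$ be the spectral projections of $H(x)$ for the eigenvalues close to the negative, zero and positive eigenvalues of $H(x^*)$. They are smooth functions of $H(x)$, hence Lipschitz in $x$. From $\|B-|H|\|\lesssim\epsilon$ we get
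\begin{equation}\label{normal}
\n{B^{-1}(I-P_0)}\lesssim1,\qquad T(I-P_0)=2P_-+O(\epsilon).
\end{equation}

We begin with three general lemmas. For $x,y\in\Omega$ write $\Delta x=x-y$, $\Delta g=g(x)-g(y)$ and $\Delta w=w(x)-w(y)$. A prime denotes the same quantity for the pair $x-w(x)$, $y-w(y)$. Put
\[
\xi=(B(x)^{-1}-B(y)^{-1})g(y)=B(x)^{-1}(B(y)-B(x))w(y).
\]

\begin{lemma}\label{LemmaTwo}
Let $x,y\in\Omega$ lie in a bounded set, with $\sigma:=\max\{\n{w(x)},\n{w(y)}\}\le1$. Then
\[
\Delta w=B(x)^{-1}\Delta g+\xi,\qquad
\Delta g'=T(x)\Delta g-H(x)\xi+O\big(\sigma(\n{\Delta x}+\n{\Delta w})\big).
\]
\end{lemma}

\begin{proof}
The first identity is immediate. Integrating $H$ along segments gives
\begin{align*}
g(x-w(x))-g(x-w(y))&=-H(x)\Delta w+O(\sigma\n{\Delta w}),\\
g(x-w(y))-g(y-w(y))&=\Delta g+O(\sigma\n{\Delta x}).
\end{align*}
Add these and insert the first identity.
\end{proof}

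The idea of making the map non-singular by a random choice of the $\delta_j$ is Truong's \cite{T20,TT}; see \cite{MB} for the analogue with step sizes. We need the following form.

\begin{lemma}\label{LemmaNull}
For generic hyperparameters, $\Phi^{-1}(Z)$ is null whenever $Z$ is null.
\end{lemma}

\begin{proof}
We use the following observation. If each point of $\R^m$ belongs to finitely many members of a family of measurable sets, then only countably many members have positive measure. Otherwise infinitely many of them would meet a fixed ball in measure at least some $\eta>0$, and their upper limit would be non-empty.

For $\delta\in\R$, the map $w_\delta=|H+\delta\epsilon I|^{-1}g$ is locally Lipschitz on the open set $\Omega_\delta\subset\Omega$ where $H+\delta\epsilon I$ is invertible. Fix $x\in\Omega$ at which $H$ is differentiable; by Rademacher's theorem almost every $x\in\Omega$ qualifies. The set $\{\delta:x\in\Omega_\delta\}$ is a finite union of open intervals. Let $J$ be one of them, fix $\bar\delta\in J$, and put $S=\operatorname{sign}(H+\bar\delta\epsilon I)$, which is differentiable at $x$. For each $\delta\in J$ we have
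\[
w_\delta=S\,(H+\delta\epsilon I)^{-1}g\qquad\text{near }x.
\]
Thus $Dw_\delta(x)$ agrees on $J$ with a rational function of $\delta$ that tends to $0$ at infinity. So, for each $\gamma$, $\det(I-\gamma Dw_\delta(x))$ vanishes for only finitely many $\delta$. By the observation, for $\delta$ outside a countable set, all the maps $x\mapsto x-\beta^kw_\delta(x)$, $k\ge0$, have non-zero Jacobian almost everywhere on $\Omega_\delta$.

Now fix $\delta$. At a point of differentiability, the Jacobian of $x\mapsto x-\beta^kR\,w_\delta(x)/\n{w_\delta(x)}$ is a polynomial in $R$ with constant term $1$. So, for $R$ outside a countable set, these maps also have non-zero Jacobian almost everywhere.

By the area formula, a locally Lipschitz map with almost everywhere non-zero Jacobian pulls null sets back to null sets. At each point, $\Phi$ agrees with the identity or with one of the countably many maps above, with $\delta\in\{\delta_0,\dots,\delta_m\}$.
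\end{proof}

Part 1) of the next lemma is in \cite{T21}, and part 2) is the argument of \cite{AMA}.

\begin{lemma}\label{LemmaConv}
Let $x^*$ be a cluster point of $\{x_n\}$, and put $E=f-f(x^*)$.

1) The point $x^*$ is critical.

2) Suppose that for some $\vartheta\in(0,1)$ we have $\nu\gtrsim\n wE^{\vartheta}$ at all points of $\Omega$ near $x^*$ where $E>0$. Then $x_n\to x^*$, and $\n{x_n-x^*}\lesssim E_n^{1-\vartheta}$ for large $n$.
\end{lemma}

\begin{proof}
By Armijo's condition, $E_n$ decreases to $0$.

1) Near a non-critical point, $B$ and $B^{-1}$ are bounded. So $\n{\widehat w}$ is bounded above, and $\ip{\widehat w}{g}$ and $\gamma$ are bounded below by positive constants. Each visit to such a neighbourhood lowers $f$ by a fixed amount, which can happen only finitely often.

2) If some $x_n$ is critical, the sequence is eventually constant. Otherwise $E_n>0$ for all $n$. When $x_n$ lies in a small ball $U$ around $x^*$, Armijo's condition gives $E_n-E_{n+1}\gtrsim\n{x_{n+1}-x_n}E_n^\vartheta$. By concavity,
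\[
\n{x_{n+1}-x_n}\lesssim E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}.
\]
Start from an index for which $\n{x_n-x^*}$ and $E_n$ are small, and sum. The sequence stays in $U$ and has finite length, with the stated bound on its tail.
\end{proof}

The next two lemmas deal with types (a) and (b) together. Put $\alpha=0$ for type (a), and $\alpha=\max\{0,\tau-1\}$ for type (b). In both cases $\alpha<1/6$ and $2\alpha<\tau$, and the rate claimed in Theorem \ref{Theorem1} is
\[
q=\min\{1+\tau,\,2-2\alpha\}>1.
\]
For minima, the estimates in part 1) below are known \cite{RB}.

\begin{lemma}\label{LemmaMB}
Let $x^*$ be Morse--Bott, let $x\in\Omega$ be near $x^*$, and put $r=\n{g(x)}$.

1) We have $\n{P_0H}\lesssim r$, $\n{P_0g}\lesssim r^2$ and $|f(x)-f(x^*)|\lesssim r^2$. If $H(x^*)\succeq0$, all critical points near $x^*$ are local minima.

2) If $x^*$ is of type (a) or (b), then $r\lesssim\n w\lesssim r^{1-\alpha}$, the full step is taken, and
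\[
g(\Phi(x))=2P_-g+O(\epsilon r+\n w^2)=2P_-g+O(r^q).
\]
\end{lemma}

\begin{proof}
1) Let $M$ be the critical set, and $z$ a point of $M$ nearest to $x$. Differentiating $g=0$ along $M$ shows that the tangent space of $M$ at $z$ lies in $\ker H(z)$. The other $m-\dim M$ eigenvalues of $H(z)$ are bounded away from $0$. As $x-z$ is normal to $M$ and $g(x)=H(z)(x-z)+O(\n{x-z}^2)$, we get $r\asymp\n{x-z}$.

Comparing the ordered eigenvalues of $H(x)$ and $H(z)$ gives $\n{P_0H}\lesssim r$. Applying $P_0$ to $g(x)=H(x)(x-z)+O(r^2)$ gives $\n{P_0g}\lesssim r^2$. Finally, $f$ is constant on $M$ near $x^*$, so
\[
f(x)-f(x^*)=\tfrac12\ip{H(z)(x-z)}{x-z}+O(r^3).
\]
This is $O(r^2)$, and it is positive if $H(x^*)\succeq0$.

2) The lower bound on $\n w$ holds because $B$ is bounded. By \eqref{normal}, $\n{(I-P_0)w}\lesssim r$. For type (a) we have $P_0=0$, and for type (b) we have $\n{P_0w}\lesssim r^{2-\tau}\le r^{1-\alpha}$. Next, $\nu\gtrsim r^2$, while
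\[
\ip{Hw}{w}-\nu\lesssim\epsilon\n w^2\lesssim r^{2+\tau-2\alpha},\qquad \n w^3\lesssim r^{3-3\alpha}.
\]
Hence \eqref{full} holds as $x\to x^*$. The last formula follows from \eqref{taylor}, \eqref{normal} and $\n{TP_0g}\lesssim r^2\lesssim\n w^2$.
\end{proof}

\begin{lemma}\label{LemmaMBSaddle}
Let $x^*$ be a strict saddle point of type (a) or (b). If $U$ is a small enough ball around $x^*$, then the set
\[
S=\{x:\ \Phi^n(x)\in U\cap\Omega\text{ for all }n\ge0\}
\]
is null.
\end{lemma}

\begin{proof}
Put $P=P_-(x^*)$. In this proof, $o(1)$ denotes a quantity that tends uniformly to $0$ with the radius of $U$.

{\em Step 1: one orbit.} For $x_0\in S$ put $r_n=\n{g_n}$ and $u_n=\n{P_-(x_n)g_n}$. By Lemma \ref{LemmaMB} and the continuity of $P_-$, there is $C>0$ with
\[
r_{n+1}\le2u_n+Cr_n^q,\qquad u_{n+1}\ge(2-o(1))u_n-Cr_n^q .
\]
Suppose that $u_n\ge4Cr_n^q$. Then $u_{n+1}\ge\frac32u_n$ and $r_{n+1}\le3u_n$, so $u_{n+1}\ge r_{n+1}/2\ge4Cr_{n+1}^q$. By induction $u_n\to\infty$, which is impossible. Hence $u_n<4Cr_n^q$ for all $n$, and
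\begin{equation}\label{fast}
\n{Pg_n}=o(r_n),\qquad r_{n+1}\lesssim r_n^q .
\end{equation}
We take $U$ so small that $r_{n+1}\le r_n/(2m+2)$.

{\em Step 2: two orbits.} For $x,y\in S$ put
\[
r=\max\{\n{g(x)},\n{g(y)}\},\qquad N=\n{\Delta g}+\sqrt r\,\n{\Delta x}.
\]
Call the pair {\em unstable} if $N\le2\n{P\Delta g}$. We claim that if $(x,y)$ is unstable and $j(x)=j(y)$, then $(\Phi(x),\Phi(y))$ is unstable and $\n{P\Delta g'}\ge\n{P\Delta g}$.

By \eqref{fast}, $\n{\Delta g}\le2\n{P\Delta g}=o(r)$, so both gradient norms lie in $[r/2,r]$. Since $j(x)=j(y)$, \eqref{matrix} gives $\n{B(x)-B(y)}\lesssim\n{\Delta x}+r^{\tau-1}\n{\Delta g}$. Also $\sigma\lesssim r^{1-\alpha}$. Therefore
\begin{equation}\label{Bxi}
\n{B(x)\xi}\lesssim r^{1-\alpha}\n{\Delta x}+r^{\tau-\alpha}\n{\Delta g}=o(N).
\end{equation}
Moreover,
\begin{equation}\label{P0}
\n{P_0(x)\Delta g}\lesssim r\n{\Delta x}.
\end{equation}
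If $\n{\Delta x}\le r$, this follows from $\Delta g=H(x)\Delta x+O(\n{\Delta x}^2)$ and $\n{P_0H}\lesssim r$. If $\n{\Delta x}>r$, it follows from the bound $\n{P_0g}\lesssim r^2$ at $x$ and at $y$, since $P_0$ is Lipschitz.

We now apply Lemma \ref{LemmaTwo}, using $\n{\Delta g}\lesssim\n{\Delta x}$. For type (a), $B^{-1}$ is bounded, so $\n{\Delta w}\lesssim\n{\Delta x}$. For type (b), $\n{B(x)^{-1}}\lesssim r^{-\tau}$, and \eqref{normal}, \eqref{Bxi}, \eqref{P0} give
\[
\n{\Delta w}\lesssim(1+r^{1-\tau}+r^{1-\tau-\alpha}+r^{-\alpha})\n{\Delta x}.
\]
In both cases $\n{\Delta w}\lesssim r^{-2\alpha}\n{\Delta x}$. The remainder in Lemma \ref{LemmaTwo} is thus $O(r^{1-3\alpha}\n{\Delta x})$, which is $o(N)$ because $\alpha<1/6$. By \eqref{basic} and \eqref{Bxi}, $H(x)\xi=o(N)$. By \eqref{normal} and \eqref{P0}, $T(x)\Delta g=2P\Delta g+o(N)$. So
\[
\Delta g'=2P\Delta g+o(N).
\]
By \eqref{fast},
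\[
\sqrt{r'}\,\n{\Delta x'}\lesssim r^{q/2-2\alpha}\n{\Delta x}=o(N).
\]
Indeed, the exponent is $q/2>1/2$ if $\alpha=0$, and $1-3\alpha>1/2$ if $\alpha>0$. Hence both $N'$ and $\n{P\Delta g'}$ equal $(2+o(1))\n{P\Delta g}$, which proves the claim.

{\em Step 3: counting.} Let $\ell$ be a line parallel to an eigenvector of $H(x^*)$ with eigenvalue $\lambda<0$. For $x,y\in S\cap\ell$ we have $\Delta g=\lambda\Delta x+o(\n{\Delta x})$. So the pair is unstable and $\n{\Delta x}\lesssim\n{P\Delta g}$. If $j(\Phi^k(x))=j(\Phi^k(y))$ for all $k<n$, Steps 1 and 2 give
\[
\n{x-y}\lesssim\n{g(\Phi^n(x))-g(\Phi^n(y))}\lesssim(2m+2)^{-n}.
\]
Thus, for every $n$, the set $S\cap\ell$ is covered by $(m+1)^n$ sets of diameter $O((2m+2)^{-n})$. It therefore has length $0$. As $S$ is Borel, Fubini's theorem finishes the proof.
\end{proof}

We turn to type (c). The following lemma reduces it to the case $\theta\ge2/3$. For $\theta=1/2$, results of this kind appear in \cite{Fee,RB}.

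\begin{lemma}\label{LemmaGap}
If the \L ojasiewicz inequality holds at a critical point $x^*$ with $\theta<2/3$, then $x^*$ is Morse--Bott.
\end{lemma}

\begin{proof}
Assume that $x^*=0$, $f(0)=0$ and $\ker H(0)\ne0$. Write $x=(t,y)$ with $t\in\ker H(0)$ and $y\perp\ker H(0)$. Near $0$, the equation $\partial_yf=0$ defines a $C^1$ graph $y=\psi(t)$ with $\psi(0)=0$ and $D\psi(0)=0$. Put $\phi(t)=f(t,\psi(t))$, so that $g(t,\psi(t))=(\nabla\phi(t),0)$. It suffices to show that $\phi=0$ near $0$, for then the critical set is this graph.

Since $H$ is Lipschitz, $\nabla\phi(t)=O(\n t^2)$ and $\phi(t)=O(\n t^3)$. As $3(1-\theta)>1$, the function $\chi=|\phi|^{1-\theta}$ is $o(\n t)$. By the \L ojasiewicz inequality, there is $a>0$ with $\n{\nabla\chi}\ge2a$ at all points near $0$ where $\chi>0$. Choose a small $s>0$ with $\chi<as$ on $\{\n t\le2s\}$.

Suppose that $\chi(t_0)>0$ with $\n{t_0}<s$. On the ball $\{\n{t-t_0}\le s\}$, the function $\chi(t)-a\n{t-t_0}$ is positive at the centre and negative on the boundary. At its maximum we therefore have $\chi>0$ and $\n{\nabla\chi}\le a$, a contradiction.
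\end{proof}

The next lemma is the key estimate for type (c). Its proof applies the \L ojasiewicz inequality at the end of the {\em unreflected} Newton step.

\begin{lemma}\label{LemmaLoc}
Let $x^*$ be a cluster point of $\{x_n\}\subset\Omega$ at which the \L ojasiewicz inequality holds with $\theta\ge2/3$ and $\theta(1+\tau)<1$. Then $\tau<1/2$, $x_n\to x^*$, and
\[
\n{x_n-x^*}=o(\epsilon_n).
\]
\end{lemma}

\begin{proof}
The hypotheses give $\theta\tau<1-\theta\le1/3$ and $\tau<1/2$. Let $x\in\Omega$ be near $x^*$, with $E=f(x)-f(x^*)>0$. Then $\n w\le\n g^{1-\tau}/\kappa\lesssim\epsilon$.

Put $A=H+\delta_{j(x)}\epsilon I$ and $v=A^{-1}g$. In an eigenbasis of $A$, the coordinates of $v$ and $w$ agree up to sign. So $\n v=\n w$ and $|\ip gv|=|\ip{Av}{v}|\le\nu$. Since $\n v^3\lesssim\epsilon\n v^2\lesssim\nu$, Taylor's formula yields
\[
|f(x-v)-f(x)|\lesssim\nu,\qquad g(x-v)=\delta_{j(x)}\epsilon v+O(\n v^2)=O(\epsilon\n w).
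\]
Let $a=\nu/\n w$. By \eqref{basic}, $\epsilon\n w\lesssim a$, and hence $\nu=a\n w\lesssim a^2/\epsilon$. The \L ojasiewicz inequality at $x-v$ gives
\[
E\lesssim\nu+\n{g(x-v)}^{1/\theta}\lesssim a^2/\epsilon+a^{1/\theta}.
\]
The same inequality at $x$ gives $\epsilon\gtrsim E^{\theta\tau}$. Consequently
\[
a\gtrsim\min\{(\epsilon E)^{1/2},E^\theta\}\gtrsim E^\vartheta,\qquad \vartheta:=\max\Big\{\frac{1+\theta\tau}2,\ \theta\Big\}.
\]
Since $\theta\tau<1/3$ and $\theta\tau<1-\theta$, we have $1-\vartheta>\theta\tau$. By Lemma \ref{LemmaConv}, $x_n\to x^*$ and $\n{x_n-x^*}\lesssim E_n^{1-\vartheta}=o(E_n^{\theta\tau})=o(\epsilon_n)$.
\end{proof}

The last lemma will also serve for the variant. Of the method, it uses only \eqref{basic}, \eqref{taylor}, Lemma \ref{LemmaTwo}, and the fact that $\epsilon=h(\n g)$ for an increasing function $h$ with
\begin{equation}\label{h}
h(st)\le s\,h(t)\quad(s\ge1),\qquad t=o(h(t)^2)\quad(t\to0).
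\end{equation}
For BNQN, \eqref{h} holds when $\tau<1/2$.

\begin{lemma}\label{LemmaCone}
Assume \eqref{h}, and fix a set $G\subset\Omega$. There is a null set $Z$ which contains a point of every orbit $\{x_n\}$ with the following properties.

{\rm(S0)} The orbit converges to a strict saddle point $x^*$. For large $n$ we have $x_n\in G$ and $x_{n+1}=x_n-w_n$.

{\rm(S1)} With $P=P_-(x^*)$, there is $\Lambda>1$ such that, uniformly in $v\in\R^m$,
\[
\n{PT_nv}\ge\Lambda\n{Pv}-o(\n v),\qquad \n{(I-P)T_nv}\le\n{(I-P)v}+o(\n v).
\]

{\rm(S2)} Uniformly over pairs $(x_n,y)$ with $y\in G$ and $N:=\n{\Delta g}+\epsilon_n\n{\Delta x}\le\n{g_n}/2$,
\[
\epsilon_n\n\xi\le O(\n{\Delta g})+o(N),\qquad \n{H_n\xi}=o(N).
\]
Here $n\to\infty$, and both $x^*$ and the constants may depend on the orbit.
\end{lemma}

\begin{proof}
{\em Step 1: one orbit.} By \eqref{basic} and \eqref{h}, $\n{w_n}^2\lesssim\n{g_n}^2/\epsilon_n^2=o(\n{g_n})$. So $g_{n+1}=T_ng_n+o(\n{g_n})$. For $u_n=\n{Pg_n}$ and $s_n=\n{(I-P)g_n}$, (S1) gives
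\[
u_{n+1}\ge\Lambda u_n-o(u_n+s_n),\qquad s_{n+1}\le s_n+o(u_n+s_n).
\]
Fix $\eta>0$. For large $n$, the inequality $u_n\ge\eta s_n$ implies $u_{n+1}\ge\frac{1+\Lambda}2u_n\ge\eta s_{n+1}$. It would then persist and force $u_n\to\infty$. Hence $u_n=o(s_n)$, and so $\n{g_{n+1}}\le(1+o(1))\n{g_n}$. By \eqref{h},
\begin{equation}\label{slow}
\n{Pg_n}=o(\n{g_n}),\qquad \epsilon_{n+1}\le(1+o(1))\epsilon_n .
\end{equation}

For a pair as in (S2) we have $\n{g(y)}\asymp\n{g_n}$ and $\epsilon(y)\asymp\epsilon_n$. Thus $\sigma$ and $\n{\Delta x}$ are $O(\n{g_n}/\epsilon_n)=o(\epsilon_n)$. Lemma \ref{LemmaTwo} and (S2) then give an integer $K\ge1$ with
\begin{equation}\label{pair}
\epsilon_n\n{\Delta w}\le K\n{\Delta g}+o(N),\qquad \Delta g'=T_n\Delta g+o(N).
\end{equation}

{\em Step 2: countably many classes.} We may assume that $\Lambda\in(1,2]$ is rational. Let $\eta=\eta(\Lambda,K)>0$ be the small number chosen in Step 3. For an orthogonal projection $Q$, consider the following conditions on a point $x\in G$.
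\begin{itemize}
\item[(i)] $\Phi(x)=x-w(x)\in G$, $\ \n{g(x)}\le1$, $\ \n{Qg(x)}\le\eta\n{g(x)}$, and $\epsilon(\Phi(x))\le(1+\eta)\epsilon(x)$.
\item[(ii)] For all $v$, $\ \n{QT(x)v}\ge\Lambda\n{Qv}-\eta\n v$ and $\n{(I-Q)T(x)v}\le\n{(I-Q)v}+\eta\n v$.
\item[(iii)] For all $y\in G$ with $N=\n{\Delta g}+\epsilon(x)\n{\Delta x}\le\n{g(x)}/2$,
\[
\epsilon(x)\n{\Delta w}\le K\n{\Delta g}+\eta N,\qquad\n{\Delta g'-T(x)\Delta g}\le\eta N.
\]
\item[(iv)] Some unit vector $v$ satisfies $\n{(I-Q)H(x)v}+\epsilon(x)<\n{QH(x)v}$.
\end{itemize}
Let $Z(\Lambda,K,Q)$ be the set of $x\in G$ such that $\Phi^n(x)$ satisfies (i)--(iv) for all $n\ge0$. Let $Z$ be the union of these sets over all rational $\Lambda\in(1,2]$, all integers $K\ge1$, and all $Q$ in a countable dense set of orthogonal projections.

Take an orbit as in the statement, and $Q$ close enough to $P$. Then $x_n$ satisfies (i)--(iii) for all large $n$, by (S0), (S1), \eqref{slow}, \eqref{pair} and the boundedness of $T_n$. It satisfies (iv) with $v$ an eigenvector of $H(x^*)$ for a negative eigenvalue. So $x_n\in Z$ for large $n$.

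{\em Step 3: each class is null.} Put $\zeta=(\Lambda-1)/(4K)<1$. For distinct $x,y\in Z(\Lambda,K,Q)$ let
\[
a=\n{Q\Delta g},\qquad b=\n{(I-Q)\Delta g}+\zeta\epsilon(x)\n{\Delta x}>0 .
\]
We claim that $a<b$. Suppose instead that $b\le a$. Then $\n{\Delta g}\le2a$ and $N\le3a/\zeta$. By (i),
\[
a\le\eta(\n{g(x)}+\n{g(y)})\le\eta(2\n{g(x)}+2a).
\]
If $\eta\le\zeta/24$, this gives $a\le4\eta\n{g(x)}$ and $N\le\n{g(x)}/2$. So (iii) applies. Together with (i), (ii) and $\n{\Delta x'}\le\n{\Delta x}+\n{\Delta w}$, it gives
\[
a'\ge(\Lambda-C\eta)a,\qquad b'\le b+2K\zeta a+C\eta a\le\Big(\frac{1+\Lambda}2+C\eta\Big)a,
\]
where $C$ depends only on $\Lambda$ and $K$. Choose $\eta\le\zeta/24$ with $C\eta\le(\Lambda-1)/4$. Then
\[
0<b'\le\frac{1+3\Lambda}4\,a\le a'.
\]
The argument can be repeated with $\Phi(x),\Phi(y)$, so $a$ grows geometrically along the two orbits. This contradicts $\n g\le1$ and proves the claim.

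Now fix $x$ in the class, and let $v$ be as in (iv). For $y=x-t\tilde v$, with $\tilde v$ a unit vector near $v$ and $t>0$ small, we have $\Delta g=tH(x)\tilde v+O(t^2)$, and hence $b<a$. By the claim, the class misses an open truncated cone with vertex $x$. So none of its points is a point of density. By Lebesgue's density theorem, which holds for the outer measure of an arbitrary set, the class is null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem1}]
If there is a point of type (c), then $\tau<1$. So, by Lemma \ref{LemmaGap}, an admissible point which is not of type (a) or (b) is degenerate and is of type (c) with $\theta\ge2/3$. We say that such a point is of type (c$'$).

1) The first assertion is Lemma \ref{LemmaConv}. For types (a) and (b), Lemma \ref{LemmaMB} gives
\[
\nu/\n w\gtrsim r^{1+\alpha}\gtrsim|f-f(x^*)|^{(1+\alpha)/2},
\]
so Lemma \ref{LemmaConv} applies. For type (c$'$) use Lemma \ref{LemmaLoc}; a sequence that leaves $\Omega$ is eventually constant.

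2) By part 1), we need only consider orbits converging to an admissible strict saddle point $x^*$. By Lemma \ref{LemmaNull}, it is enough to find a null set $Z$ that meets every such orbit. We can then take $\mathcal A=\bigcup_{n\ge0}\Phi^{-n}(Z)$.

Near a strict saddle point $z$, the critical set lies in the $C^1$ hypersurface $\{\ip gv=0\}$, where $H(z)v\neq0$. So the set of all strict saddle points is null. This handles the orbits that leave $\Omega$. The strict saddle points of types (a) and (b) are covered by countably many of the open balls in Lemma \ref{LemmaMBSaddle}, and the corresponding sets $S$ handle these types.

It remains to consider $\{x_n\}\subset\Omega$ with $x^*$ of type (c$'$). We verify (S0)--(S2) for one of the $m+1$ sets $G=\{x\in\Omega:j(x)=j\}$. Lemma \ref{LemmaLoc} gives $\tau<1/2$ and $\n{H_n-H(x^*)}=o(\epsilon_n)$. Therefore
\begin{equation}\label{dich}
\text{each eigenvalue of $H_n$ is either $o(\epsilon_n)$ or bounded away from $0$.}
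\end{equation}
The first case occurs, as $x^*$ is degenerate. It follows that $minsp(H_n+\delta_i\epsilon_nI)/\epsilon_n\to|\delta_i|$ for each $i$. Since $|\delta_i|\ne\kappa$, the index $j(x_n)$ is eventually equal to the least $j$ with $|\delta_j|>\kappa$.

By \eqref{dich} and \eqref{normal}, $T_n\to2P_-(x^*)+P_0(x^*)$, which gives (S1) with $\Lambda=2$. It also shows that the eigenvalues of $H_nB_n^{-1}$ are at most $1+o(1)$. Since $\n{w_n}=o(\epsilon_n)$, we have $\n{w_n}^3=o(\nu_n)$ by \eqref{basic}. So \eqref{full} holds, and (S0) follows.

For (S2), let $y\in G$ with $N\le\n{g_n}/2$. Then
\[
\epsilon(y)\asymp\epsilon_n,\qquad|\epsilon(y)-\epsilon_n|\lesssim\epsilon_n\n{\Delta g}/\n{g_n},\qquad\n{w(y)}=o(\epsilon_n).
\]
Put $\widetilde B=|H_n+\delta_j\epsilon(y)I|$. On an eigenvector of $H_n$ with eigenvalue $\lambda$, both $B_n$ and $\widetilde B$ act by numbers $\asymp|\lambda|+\epsilon_n$, by \eqref{dich} and $\delta_j\ne0$. These numbers differ by $O(|\epsilon(y)-\epsilon_n|)$. Write
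\begin{equation}\label{split}
\xi=\xi_1+\xi_2,\qquad \xi_1=(B_n^{-1}-\widetilde B^{-1})g(y),\qquad \xi_2=\widetilde B^{-1}(B(y)-\widetilde B)w(y).
\end{equation}
Computing in an eigenbasis of $H_n$, and using \eqref{dich} again, we get
\[
\epsilon_n\n{\xi_1}\lesssim\n{\Delta g},\qquad
\n{H_n\xi_1}\lesssim\max_\lambda\frac{|\lambda|\epsilon_n}{(|\lambda|+\epsilon_n)^2}\,\n{\Delta g}=o(\n{\Delta g}).
\]
By \eqref{matrix}, $\n{B(y)-\widetilde B}\lesssim\n{\Delta x}$. Hence
\[
\epsilon_n\n{\xi_2}+\n{H_n\xi_2}\lesssim\n{\Delta x}\,\n{w(y)}=o(\epsilon_n\n{\Delta x}).
\]
This proves (S2), and Lemma \ref{LemmaCone} provides the required null set.

3) and 4) Near a local minimum $x^*$ of type (a) or (b) we have $P_-=0$. Put $\sigma_n=\n{w_n}$, with $\sigma_n=0$ at critical points. By Lemma \ref{LemmaMB}, full steps are taken and $r_{n+1}\lesssim r_n^{1+\tau}+\sigma_n^2$. If $\alpha=0$, then $\sigma_n\asymp r_n$. If $\alpha>0$, then $r_n^{1+\tau}\lesssim\sigma_n^2$, so $\sigma_{n+1}\lesssim r_{n+1}^{1-\alpha}\lesssim\sigma_n^{2-2\alpha}$. In both cases
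\[
\sigma_{n+1}\lesssim\sigma_n^q .
\]
In particular, $\sigma_{n+1}\le\sigma_n/4$ near $x^*$. An orbit that comes close enough to $x^*$ therefore stays near $x^*$ and converges to a point $x_\infty$, with $\n{x_n-x_\infty}\asymp\sigma_n$. This gives the rate $q$. The limit is critical by part 1), and is a local minimum by Lemma \ref{LemmaMB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
All critical points are of type (b). If $\n{x_n}$ does not tend to infinity, there is a cluster point, and $x_n$ converges to it by Theorem \ref{Theorem1}. For $x_0\notin\mathcal A$ the Hessian at the limit is positive semidefinite, so the limit is a local minimum by Lemma \ref{LemmaMB}. The rate is given by part 3) of Theorem \ref{Theorem1}. If the sublevels are compact, the sequence is bounded because $f(x_n)\le f(x_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
It suffices to find one exponent $\theta<1$ valid at all critical points. Then $\tau\le\tau_0:=1-\theta$ implies $\theta(1+\tau)<1$, and parts 1) and 2) of Theorem \ref{Theorem1} apply.

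For a polynomial of degree $d\ge2$, D'Acunto and Kurdyka \cite{DK} proved the \L ojasiewicz inequality at every critical point with $\theta=1-d^{-1}(3d-3)^{1-m}$. Lower degrees are trivial. For analytic $f$, the inequality at $x^*$ forces all nearby critical points to have the value $f(x^*)$, so it holds at those points with the same exponent. If the critical set is compact, take a finite cover and the largest exponent.
\end{proof}

\subsection{Variants}

The restrictions on $\tau$ can be removed by changing $B$. For $t>0$ and a parameter $\delta>0$, put
\[
h(t)=\frac1{\log(e+1/t)},\qquad
\mu(\lambda,t)=\max\Big\{|\lambda|,\ \sqrt{\max\{-\lambda,0\}},\ h(t)\Big\}+\delta t .
\]
We call {\bf BNQN L} the method obtained from Algorithm \ref{alg} by dropping the choice of $j$ and taking
\[
\epsilon(x)=h(\n{g(x)}),\qquad B(x)=\mu\big(H(x),\n{g(x)}\big).
\]
Like BNQN, it needs one eigendecomposition per step. Raising small eigenvalues to a floor is a familiar device; a constant floor is used in \cite{PMR}. Here the floor tends to $0$ more slowly than any power of the gradient norm, and the square root makes weakly negative directions expand more slowly than strongly negative ones.

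\begin{theorem}\label{TheoremL}
Let $\{x_n\}$ be constructed by BNQN L.

1) Every cluster point is critical. If the \L ojasiewicz inequality holds at a cluster point, with any exponent, the sequence converges to it.

2) For $\delta$ outside a countable set, and $R$ equal to $\infty$ or outside a countable set depending on $\delta$, the set of $x_0$ for which $x_n$ converges to a strict saddle point is null.

3) If $x_n$ converges to a Morse--Bott local minimum, the rate is quadratic.

In particular, let $f$ be {\bf any real analytic function}, and let $\delta,R$ be as in 2). For almost every $x_0$, either $\n{x_n}\to\infty$, or $x_n$ converges to a critical point with positive semidefinite Hessian. If this point is Morse--Bott, it is a local minimum and the rate is quadratic.
\end{theorem}

\begin{proof}
We have $B\succeq\epsilon I$ and $B\succeq|H|$, so \eqref{basic} holds with $\kappa=1$. Lemmas \ref{LemmaTwo} and \ref{LemmaConv} hold with the same proofs. Since $0<h<1$ and $0<h'(t)\le h(t)^2/t$, condition \eqref{h} holds, so Lemma \ref{LemmaCone} is available. The function $\mu(\cdot,t)$ is $1/h(t)$-Lipschitz.

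1) By \eqref{basic}, near a critical point we have $\nu/\n w\gtrsim\sqrt\epsilon\,\n g\gtrsim\n g^{1+s}$ for every $s>0$. Choose $s$ with $\theta(1+s)<1$ and apply Lemma \ref{LemmaConv}.

2) Write $B=B_0+\delta\n gI$, where $B_0$ does not depend on $\delta$ and is locally Lipschitz on $\Omega$ by \eqref{matrix}. At a point where $B_0$ is differentiable, $Dw$ is a rational function of $\delta$ that tends to $0$ at infinity. So the proof of Lemma \ref{LemmaNull} applies. As in Theorem \ref{Theorem1}, it remains to verify (S0)--(S2), now with $G=\Omega$, for an orbit in $\Omega$ converging to a strict saddle point.

Since $H\preceq B$ and $\n{w_n}=o(\epsilon_n)$, condition \eqref{full} holds. This gives (S0).

An eigenvalue $\lambda$ of $H_n$ corresponds to the eigenvalue $1-\lambda/\mu(\lambda,\n{g_n})$ of $T_n$. If $\lambda\to\lambda^*<0$, this tends to $1+\min\{1,\sqrt{|\lambda^*|}\}>1$. If $\lambda\ge0$, it lies in $[0,1]$. If $\lambda<0$, it lies in $[1,1+\sqrt{|\lambda|}]$. Thus $T_n$ expands the range of $P_-(x_n)$ by a fixed factor $\Lambda>1$, and has norm at most $1+o(1)$ on the orthogonal complement. As $P_-(x_n)\to P$, (S1) follows.

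For (S2), use \eqref{split} with $\widetilde B=\mu(H_n,\n{g(y)})$. The bounds on $h'$ and on the Lipschitz constant of $\mu(\cdot,t)$ give
\[
\n{B_n-\widetilde B}\lesssim\Big(\frac{\epsilon_n^2}{\n{g_n}}+1\Big)\n{\Delta g},\qquad
\n{B(y)-\widetilde B}\lesssim\frac{\n{\Delta x}}{\epsilon_n}.
\]
We have $\xi_1=B_n^{-1}(\widetilde B-B_n)\widetilde B^{-1}g(y)$, and both $\widetilde B^{-1}g(y)$ and $w(y)$ are $O(\n{g_n}/\epsilon_n)$. The matrices $B_n^{-1}$ and $\widetilde B^{-1}$ are bounded after multiplication by $\epsilon_n$ or by $H_n$. Therefore
\[
\epsilon_n\n\xi+\n{H_n\xi}\lesssim\Big(\epsilon_n+\frac{\n{g_n}}{\epsilon_n}\Big)\n{\Delta g}+\frac{\n{g_n}}{\epsilon_n^3}\,\epsilon_n\n{\Delta x}=o(N).
\]

3) Part 1) of Lemma \ref{LemmaMB} does not depend on the method, so $\n{P_0g}\lesssim r^2$, where $r=\n g$. Near the minimum, $P_-=0$ and $B=H+\delta rI$ on the range of $P_+$. Hence $\n{TP_+}\lesssim r$ and $r\lesssim\n w\lesssim r+r^2/h(r)\lesssim r$. Full steps are taken, as in part 2), and \eqref{taylor} gives $r_{n+1}\lesssim r_n^2$. We conclude as in part 3) of Theorem \ref{Theorem1}.

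The final assertion follows from 1)--3) and Lemma \ref{LemmaMB}.
\end{proof}

\section{Examples}\label{Section3}

The examples below are computed by hand. We report no numerical experiments.

\subsection{The Armijo constant}\label{SecArmijo}

The function $f(x)=x^2/2-x^3/3+x^4/4$ is Morse, with compact sublevels and the single critical point $0$. Take $\tau>1$ and $c=\beta=1/2$, as in \cite{T21}. For small $x>0$ we have $w=x+O(x^2)$ and $\epsilon=o(x)$, so
\[
f(x-w)-f(x)+\tfrac12\nu=-\tfrac12\delta_0\epsilon w^2+\tfrac13w^3+O(x^4)>0 .
\]
The full step is rejected. The half step lowers $f$ by $(3/8+o(1))\nu$ and is accepted. Thus $x_{n+1}=x_n/2+O(x_n^2)$, and the rate is linear for all small $x_0>0$. The quadratic rate stated in \cite{T21} therefore requires a smaller Armijo constant.

\subsection{The exponent $\tau$}\label{SecTau}

Let $\tau<1$ and $f(t,y)=y^2/2$. For small $y\ne0$, BNQN selects the first $\delta_j$ with $|\delta_j|\ge\kappa$, leaves $t$ fixed, and sends $y$ to $y\,\delta_j|y|^\tau/(1+\delta_j|y|^\tau)$. The rate is exactly $1+\tau$, so the rate in Theorem \ref{Theorem2} is sharp for $\tau<1$.

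Let $1<\tau<2$ and $f(t,y)=e^ty^2/2$, with $t$ bounded and $y\ne0$ small. The Hessian has eigenvalues $O(y^2)$ and $e^t(1+O(y^2))$, with unit eigenvectors
\[
v_0=(1+O(y^2),\,-y+O(y^3)),\qquad v_1=(y+O(y^3),\,1+O(y^2)).
\]
We have $\ip g{v_0}=-e^ty^2/2+O(y^4)$, $\ip g{v_1}=e^ty+O(y^3)$ and $\epsilon\asymp|y|^\tau$. Hence
\[
w=-s\,v_0+y(1+O(\epsilon))v_1,\qquad s\asymp|y|^{2-\tau}.
\]
Since $\epsilon=o(s)$, the full step sends $y$ to $-sy(1+o(1))$. It lowers $f$ by $(1/2+o(1))\nu$, so it is accepted. The step lengths are comparable to $s_n$, and $s_{n+1}\asymp s_n^{3-\tau}$. The rate is exactly $3-\tau<2$.

Both functions are Morse--Bott. So $\tau=1$ is the only exponent in $(0,2)$ that always gives the quadratic rate.

\subsection{Zeros of a polynomial in several complex variables}

Let $p:\mathbb C^k\to\mathbb C$, $k\ge2$, be a non-constant polynomial whose critical points are non-degenerate and are not zeros of $p$. The function $f=|p|^2$ is never Morse, because the zeros of $p$ are not isolated. It is Morse--Bott. Indeed, along $\{p=0\}$ its Hessian is the form $v\mapsto2|dp(v)|^2$, and at a critical point of $p$ it is the non-degenerate form $v\mapsto2\operatorname{Re}(\bar p\,d^2p(v,v))$. By the open mapping theorem, all local minima of $f$ are zeros of $p$. So, for $\tau=1$, generic hyperparameters and almost every $x_0$, BNQN either goes to infinity or converges quadratically to a zero of $p$.

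\subsection{Saddle points which are not strict}

For $f(x)=x^3$, $\tau<1/2$ and small $x>0$, we have $0<w=o(x)$. So every small $x_0>0$ is attracted to $0$. In Theorem \ref{Theorem3}, the limit therefore need not be a local minimum.

\section{Conclusions and Future outlook}\label{Section4}

The three guarantees of BNQN for Morse functions (convergence, avoidance of saddle points and the quadratic rate) hold for Morse--Bott functions when $\tau=1$. Convergence and avoidance of strict saddle points hold for arbitrary critical sets when $\theta(1+\tau)<1$. The variant BNQN L needs no knowledge of $\theta$.

Several questions remain. We do not know whether the thresholds $\tau<7/6$ and $\theta(1+\tau)<1$ are optimal for saddle avoidance. In particular, we do not know whether one value of $\tau$ makes BNQN itself avoid the strict saddle points of all real analytic functions. The genericity of a finite $R$ is used only in Lemma \ref{LemmaNull}, and it would be good to remove it. Finally, the other arguments are local, which suggests looking for a Riemannian version in the framework of \cite{T20}.

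\end{document}
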